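\documentclass[a4paper]{article}
\usepackage[margin=3.9cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newcommand{\CF}{\mathcal{F}}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\naive}{\mathit{na}}
\newcommand{\cnaive}{\textit{cl-naive}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Conc}{\mathit{Con}_{\naive}^{\mathit{wf}}}
\newcommand{\coNP}{\mathsf{coNP}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{reduction}{Reduction}

\title{Naive Concurrence for well-formed CAFs:\\A Truth-Table Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naive semantics for claim-augmented argumentation frameworks (CAFs) has two variants, one maximizing sets of arguments and one maximizing sets of claims.
Kiesel and Rapberger proved that it is $\coNP$-complete to decide whether the two agree on a well-formed CAF.
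We give a simpler proof.
Our reduction has a single attack rule and exactly one naive extension per truth assignment, so its correctness can be read off a two-line list of claim-sets.
\end{abstract}

\section{Introduction}

A \emph{claim-augmented argumentation framework (CAF)} \cite{DvorakW20} is an argumentation framework in the sense of Dung \cite{Dung95} whose arguments are labeled with claims.
It is \emph{well-formed} if the claim of an argument determines what the argument attacks.
Under naive semantics, one can maximize conflict-free sets either before or after passing to their claims \cite{DvorakRW20}, and the \emph{concurrence problem} asks whether the outcome is the same.
Dvo\v{r}\'ak, Gre{\ss}ler, Rapberger and Woltran \cite{DvorakGRW21} proved this problem $\coNP$-complete for general CAFs and left the well-formed case open.
Kiesel and Rapberger \cite{KieselR21} showed that it is $\coNP$-complete as well.
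Their proof, the only one we know of, treats satisfiable and unsatisfiable formulas separately and compares pairs of naive extensions in four cases.

This note proves their theorem without that case analysis.
We take conjunctions of literals as arguments and let an argument attack whatever its claim contradicts.
Well-formedness then holds by definition, and the naive extensions turn out to be the rows of a truth table.
Listing their claims gives both directions of the reduction at once.
The only outside result we use is Cook's theorem.

Our construction builds on that of \cite{KieselR21} and keeps its three-argument core; Section~\ref{sec:concl} states the exact relationship.
The attack rule is standard in deductive argumentation \cite{BesnardH14}, where correspondences between extensions and maximal consistent sets are also well known \cite{Cayrol95,AmgoudB13}.
Our contribution is to use such a correspondence for the concurrence problem.

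\section{Preliminaries}

Our terminology is that of \cite{Dung95,DvorakRW20}.

\paragraph{Abstract Argumentation.}
An \emph{argumentation framework (AF)} is a pair $(A,R)$, where $A$ is a finite set of arguments and $R\subseteq A\times A$.
We read $(a,b)\in R$ as ``$a$ \emph{attacks} $b$''.
Two arguments are \emph{in conflict} if at least one of them attacks the other.

\begin{definition}
A set $E\subseteq A$ is \emph{conflict-free} if $R\cap(E\times E)=\emptyset$.
The $\subseteq$-maximal conflict-free sets are the \emph{naive extensions}.
\end{definition}

\paragraph{Reasoning about claims.}
A \emph{CAF} $\CF=(A,R,\cl)$ consists of an AF $(A,R)$ and a claim $\cl(a)$ for each $a\in A$.
We write $\cl(E)=\{\cl(a)\mid a\in E\}$.
The CAF is \emph{well-formed} if $\cl(a)=\cl(b)$ and $(a,c)\in R$ imply $(b,c)\in R$.

\begin{definition}
Let $\cf_c(\CF)=\{\cl(E)\mid E\text{ is conflict-free}\}$.
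The \emph{inherited} and the \emph{claim-level} naive semantics are, respectively,
\begin{align*}
\naive_c(\CF)&=\{\cl(E)\mid E\text{ is a naive extension}\},\\
\cnaive(\CF)&=\{S\mid S\text{ is $\subseteq$-maximal in }\cf_c(\CF)\}.
\end{align*}
\end{definition}

\paragraph{Propositional logic.}
A \emph{term} is a conjunction of literals that contains no complementary pair.
Single literals are terms, and so is the empty conjunction $\top$.
Two terms \emph{clash} if some atom occurs positively in one and negatively in the other.
We identify a (total) truth assignment with the set of literals it makes true.
By Cook's theorem \cite{Cook71}, it is $\coNP$-hard to decide whether a disjunction of nonempty terms is a tautology; this is CNF unsatisfiability with the formula negated.

\section{The Concurrence Problem for Naive Semantics}

We study the following decision problem.
\begin{center}
\fbox{\begin{tabular}{ll}
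\multicolumn{2}{l}{$\Conc$}\\[2pt]
\emph{Input:} & A well-formed CAF $\CF$\\
\emph{Question:} & Is $\naive_c(\CF)=\cnaive(\CF)$?
\end{tabular}}
\end{center}
If the equality holds, we call $\CF$ \emph{concurrent}.
The next observation is from \cite{DvorakGRW21}; we include its proof.

\begin{proposition}\label{prop:incomp}
A CAF $\CF$ is concurrent iff no member of $\naive_c(\CF)$ is properly contained in another.
\end{proposition}
\begin{proof}
Every conflict-free set lies in a naive extension, so every member of $\cf_c(\CF)$ lies in a member of the subfamily $\naive_c(\CF)$.
Hence $\cnaive(\CF)$ consists of the maximal members of $\naive_c(\CF)$.
\end{proof}

In particular, $\Conc$ is in $\coNP$: a negative answer is certified by two naive extensions $E,E'$ with $\cl(E)\subsetneq\cl(E')$, which can be checked in polynomial time.
For hardness we use the following construction.

\begin{reduction}\label{red:terms}
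Let $\varphi=t_1\lor\dots\lor t_m$, where the $t_i$ are nonempty terms over a set $X$ of atoms, and let $z\notin X$ be a new atom.
Define $\CF_\varphi=(A,R,\cl)$ as follows.
\begin{itemize}
\item The arguments are $\top$, the literals over $X\cup\{z\}$, and the terms $t_i\land z$.
\item Every argument is its own claim, except that $\cl(z)=\top$.
\item An argument $a$ attacks an argument $b$ iff $\cl(a)$ clashes with $b$.
\end{itemize}
\end{reduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  arg/.style={draw,rounded corners=6pt,fill=gray!15,inner sep=3pt,minimum size=.55cm}]
\small
\node[arg] (top) at (-3.6,0) {$\top$};
\node[arg,label={above:claim $\top$}] (z) at (-1.8,0) {$z$};
\node[arg] (nz) at (0,0) {$\neg z$};
\node[arg] (t1) at (-1.8,-1.2) {$x\land z$};
\node[arg] (t2) at (1.8,-1.2) {$\neg x\land y\land z$};
\node[arg] (nx) at (-1.8,-2.4) {$\neg x$};
\node[arg] (x) at (0,-2.4) {$x$};
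\node[arg] (ny) at (1.8,-2.4) {$\neg y$};
\node[arg] (y) at (3.6,-2.4) {$y$};
\draw[->,thick] (nz) -- (z);
\path[<->,thick]
  (nz) edge (t1) (nz) edge (t2) (t1) edge (t2)
  (t1) edge (nx) (t2) edge (x) (t2) edge (ny)
  (x) edge (nx) (y) edge (ny);
\end{tikzpicture}
\caption{The CAF $\CF_\varphi$ for $\varphi=x\lor(\neg x\land y)$. All arguments other than $z$ are their own claims.}
\label{fig:terms}
\end{figure}

The idea is to hide $z$.
Since this argument claims only $\top$, a claim-set can mention $z$ positively only through some $t_i\land z$.
If all $t_i$ are false, switching $z$ from false to true loses the claim $\neg z$ and gains nothing.
In Figure~\ref{fig:terms}, for instance, the falsifying assignment $\{\neg x,\neg y\}$ gives the claim-sets $\{\neg x,\neg y,\top,\neg z\}$ and $\{\neg x,\neg y,\top\}$.

\begin{proposition}[Kiesel and Rapberger \cite{KieselR21}]\label{prop:main}
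$\Conc$ is $\coNP$-hard, and hence $\coNP$-complete.
\end{proposition}
\begin{proof}
The CAF $\CF_\varphi$ is computable in polynomial time, and it is well-formed because the attack rule uses only the claim of the attacker.

Two arguments are in conflict iff they clash.
Indeed, an attack implies a clash, since the literals of $\cl(a)$ occur in $a$; and of two clashing arguments, one differs from $z$ and so attacks the other.
Thus a set of arguments is conflict-free iff it lies in $E_N=\{a\in A\mid N\models a\}$ for some assignment $N$ to $X\cup\{z\}$.
As all literals are arguments, no $E_N$ contains another.
So the sets $E_N$ are exactly the naive extensions.

Consequently, $\naive_c(\CF_\varphi)$ consists of two sets for each assignment $M$ to $X$:
\begin{align*}
\cl(E_{M\cup\{\neg z\}})&=M\cup\{\top\}\cup\{\neg z\},\\
\cl(E_{M\cup\{z\}})&=M\cup\{\top\}\cup\{t_i\land z\mid M\models t_i\}.
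\end{align*}
Sets for different $M$ are incomparable, since each has a literal over $X$ that the other lacks.
The two sets for the same $M$ are distinct, and they are comparable iff $M$ satisfies no $t_i$.
By Proposition~\ref{prop:incomp}, $\CF_\varphi$ is concurrent iff $\varphi$ is a tautology.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have reproved the $\coNP$-completeness of naive concurrence for well-formed CAFs by listing all extensions of a single family of frameworks.
Our arguments $\top$, $z$ and $\neg z$ correspond to the arguments $a_1$, $a_2$ and $\varphi$ of Kiesel and Rapberger \cite{KieselR21}, and $t_i\land z$ corresponds to their argument for the clause $\neg t_i$.
Up to the direction of attacks, our framework is theirs with additional conflicts between clauses that contain complementary literals.
Without these conflicts, a naive extension can contain two such clauses and leave an atom undecided.
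With them, conflict coincides with logical inconsistency, and this is why one rule describes all attacks and two lines describe all claim-sets.

\end{document}
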